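# Security Learning in Large Cooperative Teams under Hidden Byzantine Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

Known regret bounds for a cooperative team with hidden Byzantine members grow with the numbers of joint states and joint actions, and so are exponential in the size of the team. We remove this dependence for factored dynamics. Let $L$ be the number of model parameters, $U$ the number of joint overwrites available to the unknown coalition, and $D_K$ the cumulative response gap. For every fixed $U$ and every $\gamma\in(0,1]$, we give a learner whose expected security regret over $K$ episodes is at most
$$(1+\gamma)\,\mathbb E[D_K]+\widetilde{\mathcal O}\big(\mathrm{poly}(L)\,\gamma^{-(U-2)/4}\sqrt K\big).$$
The attack may be fully adaptive, and no identifiability or separation condition is needed. We show that the degree of the polynomial must grow linearly in $U$, which our bound matches for an attacker that sees the planned action. We also show that the power of $\gamma$ is optimal. Consequently, the best return regret attainable with a polynomial prefactor is $K^{U/(U+2)}$, up to logarithms. The tabular $\sqrt K$ rate therefore extends to large teams against two hidden actions, and fails against three. The guarantees are statistical, and the learner is not computationally efficient.

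## 1 Introduction

A team of $n$ agents has exponentially many joint states and joint actions. Learning is still feasible when each part of the system interacts with only a few others. The dynamics are then a product of small probability tables, and regret is polynomial in their total size [6–8]. This theory assumes that the learner knows which actions were executed.

Sun and Wang [1] introduced Byzantine team MDPs, in which that assumption fails. An unknown coalition replaces its own actions, and the team never sees the replacement. They prove security regret $\widetilde{\mathcal O}(H^2S\sqrt{AK})+\mathbb E[D_K]$ and show that the response gap $D_K$ cannot be removed. Here $S$ and $A$ count joint states and joint actions. For forty binary agents with one bit of state each, the bound becomes nontrivial only after $2^{120}$ episodes.

The two theories do not combine directly. A hidden overwrite prevents the learner from assigning a sample to a table row. A randomized overwrite also correlates the state components, so the observed process is no longer factored. Existing algorithms for hidden opponents avoid these problems by learning a value table, which has one entry per joint state.

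This paper answers three questions about factored teams.

**Can a large team learn securely?** Yes, if the coalition has a bounded number $U$ of joint overwrites. Security regret $2\,\mathbb E[D_K]+\widetilde{\mathcal O}(\mathrm{poly}(L)\sqrt K)$ is attainable for every factored structure (Theorem 5.4). This holds even if the coalition influences every state component, and whether or not it sees the planned action.

**How strong a coalition can be tolerated?** Suppose the coalition sees the planned action and directly influences at most $w$ components. At any fixed horizon $H\ge2$, the optimal prefactor of $\sqrt K$ is $L^{\Theta(\min\{U,w\})}$. The lower bound holds with $D_K=0$. In particular, $\log_2 n$ binary Byzantine agents can restore exponential dependence on $n$ (Theorem 4.1).

**What rate is optimal against arbitrary attacks?** With a polynomial prefactor, the optimal return regret is $K^{U/(U+2)}$. More precisely, if the response gap is at most $D\in[\sqrt K,K]$, it is
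$$K^{2/(U+2)}D^{(U-2)/(U+2)},$$
up to logarithms (Theorem 4.2 and Corollary 5.5).

### 1.1 Related Work

**Hidden opponents.** Tian et al. [2] obtained $K^{2/3}$ regret against the value of a tabular Markov game with unobserved opponent actions. Appel and Kosoy [3] obtained $\sqrt K$ when the opponent moves second, and Sun and Wang [1] improved the dependence on $S$. Liu et al. [4] introduced a stronger empirical benchmark and then reached $\sqrt K$ for simultaneous moves [5]. All these Markov-game bounds grow polynomially with $S$ and $A$. The general framework of [3] covers other model classes, but leaves their decision-estimation coefficient to be bounded.

**Factored models.** Polynomial guarantees are known for factored MDPs [6, 8] and for factored Markov games with observed actions [9]. We know of no earlier such guarantee when the opponent's actions are hidden.

**Mixtures of product distributions.** Low-order marginals control the distance between mixtures of few product distributions [10, 11]. Gordon and Schulman [12] showed that if $r$ product distributions are linearly independent, they remain so on some $r-1$ coordinates. Lemma 3.1 is a quantitative counterpart of their result that needs no separation.

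**Tools.** Our algorithm is an instance of exploration by optimization [14, 15]. It keeps weights on only part of the environment, as in [16], and is analyzed through the information ratio of posterior sampling [13]. That reduction is known. Our contribution is the bound on the information ratio, together with the lower bounds. We also use Dudley's packing argument for convex bodies [18], leave-one-out symmetrization [19], and barycentric spanners [20].

## 2 Factored Byzantine Team MDPs

### 2.1 Model and Benchmark

There are $n\ge2$ agents with finite action sets, and $\mathcal A=\prod_i\mathcal A_i$. The public state has $J$ finite components, $\mathcal S=\prod_j\mathcal S_j$. Episodes have $H$ stages and a fixed initial state $s_1$.

Each stage $h$ and component $j$ has a known *scope*, which is a set of state components and agents. Write $(s,a)_{h,j}\in\mathcal Z_{h,j}$ for the restriction of $(s,a)$ to this scope. Given the executed action $a$, the next state $y$ has law
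$$P_h(y\mid s,a)=\prod_{j=1}^J\theta_{h,j}\big(y_j\mid (s,a)_{h,j}\big),$$
where the tables $\theta$ are unknown. The reward is a known function $r_h(s,y)\in[0,1]$. Unknown local rewards with finitely many values are included by treating them as state components. The size of the model is
$$L=\max\Big\{n,\ \sum_{h,j}|\mathcal Z_{h,j}|\,|\mathcal S_j|\Big\}.$$
For example, with one component per agent, alphabets of size $q$ and scopes of size $\Delta$, we have $L\le Hnq^{\Delta+1}$, while $S=A=q^n$.

A fixed, unknown coalition $B\subseteq[n]$ replaces its coordinates of the planned action by an *overwrite*. An *insider* sees the current planned action first, and a *blind* attacker does not. The learner observes only planned actions and states.

A *model* is a pair $M=(\theta,B)$. For $U\ge2$ and $w\ge1$, the class $\mathcal M(U,w)$ consists of the models in which

- $\prod_{i\in B}|\mathcal A_i|\le U$, and
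- at each stage, at most $w$ scopes meet $B$.

Taking $w=J$ removes the second condition. The learner knows $U$ and $w$. We index overwrites by $u\in[U]$, with repetitions if needed. The blind model includes factored zero-sum Markov games in which the opponent has at most $U$ unobserved actions. Throughout, $C_U$ is a constant depending only on $U$, which may change from line to line.

Let $G$ be the total reward of an episode. Let $W_M(\pi)$ be the least value of $\mathbb E[G]$ under policy $\pi$ over all responses, and put $v_M=\sup_\pi W_M(\pi)$. Let $\Pi$ be the deterministic Markov policies in the insider case and the randomized Markov policies in the blind case.

A *context* is a triple $x=(h,s,\delta)$, where $\delta$ is a law on $\mathcal A$ and is a point mass in the insider case. Let $P^M_{x,u}$ be the joint law of the planned action $a\sim\delta$ and the next state, under overwrite $u$. For $\lambda$ in the probability simplex $\Delta_U$, put $P^M_{x,\lambda}=\sum_u\lambda(u)P^M_{x,u}$.

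We use two dynamic-programming facts [1, Theorem 3.2 and Appendix D]. First, some $\pi_M\in\Pi$ attains $v_M$. Second, for $\pi\in\Pi$ we have $W_M(\pi)=V_1(s_1)$, where $V_{H+1}=0$ and
$$V_h(s)=\min_u P^M_{x,u}[r_h+V_{h+1}],\qquad x=(h,s,\pi_h(\cdot\mid s)).\tag{1}$$

Now fix $\pi\in\Pi$ and any response. Let $\eta_h$ be the public history before the stage-$h$ action, $x_h$ the current context, and $\lambda_h$ the conditional law of the overwrite given $\eta_h$. Then
$$(a_h,s_{h+1})\mid\eta_h\ \sim\ P^M_{x_h,\lambda_h}.\tag{2}$$
For an insider this holds because $\eta_h$ determines $a_h$. For a blind attacker it holds because $a_h$ and the overwrite are independent given $\eta_h$.

### 2.2 Online Objectives

In episode $k$ the learner deploys a policy $\pi_k$. The attack may depend on the model, on all earlier episodes, on $\pi_k$, and on private randomness. Let $m_k$ be the expected return given the past and $\pi_k$. As in [1], the security regret, return regret and response gap are
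$$\mathrm{Reg}^{\rm sec}_K=\sum_k\big(v_M-W_M(\pi_k)\big),\qquad \mathrm{Reg}_K=\sum_k(v_M-m_k),\qquad D_K=\sum_k\big(m_k-W_M(\pi_k)\big).$$
They satisfy $\mathrm{Reg}^{\rm sec}_K=\mathrm{Reg}_K+D_K$ and $0\le D_K\le HK$. In the blind case, $\mathrm{Reg}_K$ is the Nash-value regret of [2].

## 3 Structure of Hidden Overwrites

By (2), an observation is governed by a context and a mixture $\lambda$. There are at least exponentially many contexts and a continuum of mixtures. This section reduces both to small families. Proofs are in Appendix A.

### 3.1 Localization of contexts

For a signed measure $F$ on $\mathcal S$ and $T\subseteq[J]$, let $F_T$ be its marginal on $T$.

**Lemma 3.1 (Few components suffice).** *Let $Q_1,\dots,Q_r$ be product distributions on $\mathcal S$, where $\sum_j|\mathcal S_j|\le L$. There is a set $T$ of at most $r$ components such that every linear combination $F=\sum_ic_iQ_i$ satisfies*
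$$\|F\|_1\le C_rL^{r-1}\|F_T\|_1,$$
*where $C_r$ depends only on $r$.*

One set $T$ serves for all coefficient vectors. This matters because the attacker chooses the coefficients.

For two models $M,M'$ and a context $x$, define a seminorm on $\mathbb R^{2U}$ by
$$\|c\|_x=\Big\|\sum_uc_uP^M_{x,u}+\sum_uc_{U+u}P^{M'}_{x,u}\Big\|_1 .$$
Put
$$d=\min\{U,w\}\ \text{ for an insider},\qquad d=U^2\ \text{ for a blind attacker}.\tag{3}$$

**Proposition 3.2 (Localization).** *Fix $\xi\in(0,1)$. There are a finite set $\mathcal T$ of tags, a subset $\mathcal T(x)\subseteq\mathcal T$ for each context, and a number $\kappa\ge1$, none depending on the models, such that*
$$\kappa\sqrt{|\mathcal T|}\le C_UL^{3d}\log^U(2L/\xi)$$
*and the following holds. For every $M,M'\in\mathcal M(U,w)$ there are seminorms $(\|\cdot\|_t)_{t\in\mathcal T}$ on $\mathbb R^{2U}$ such that, for every context $x$:*

*(a) every $t\in\mathcal T(x)$ satisfies $\|c\|_t\le\|c\|_x$ for all $c$;*

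*(b) some $t\in\mathcal T(x)$ satisfies $\|c\|_x\le\kappa\|c\|_t+\xi\|c\|_1$ for all $c$.*

Thus two models can be compared at an unvisited context by using visited contexts that share a tag with it.

### 3.2 Domination of mixtures

Given $\lambda_1,\dots,\lambda_N\in\Delta_U$, call an index $i$ *$\beta$-exposed* if no convex combination of $(\lambda_j)_{j\ne i}$ is at most $(1+\beta)\lambda_i$ in every coordinate.

**Lemma 3.3 (Few mixtures are exposed).** *Let $\beta,\epsilon\in(0,1]$, and suppose every nonzero entry of every $\lambda_i$ is at least $\epsilon$. Whatever $N$ is, the number of $\beta$-exposed indices is at most*
$$C_U\,\beta^{-(U-2)/2}\log^U(4/\epsilon).$$

The power of $\beta$ in this lemma determines the regret exponent.

## 4 What Factored Structure Cannot Remove

The two theorems below hold for both attacker types, for a known coalition, and for learners that deploy arbitrary policies. Proofs are in Appendix B.

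### 4.1 The Cost of a Stronger Coalition

**Theorem 4.1.** *Let $d\ge2$, let $N\ge2$ be a power of two, and let $K\ge N^d$. There is a factored structure with $H=2$ and $L\le6d^2N$ on which every learner, for some model in $\mathcal M(d,d)$ and some attack with $D_K=0$, has*
$$\mathbb E[\mathrm{Reg}^{\rm sec}_K]\ge\frac{\sqrt{N^dK}}{28d}.$$
*The same bound holds for a coalition of $d-1$ binary agents, each of which lies in at most two scopes.*

For fixed $d$, this is $\Omega(L^{d/2}\sqrt K)$. In the construction, the attacker passes through any one of $d$ doors that is badly locked, and the team cannot tell which. Taking $N=2$ and $d=2^f$ shows that $f$ binary agents can force regret exponential in the number $2^f$ of honest agents.

### 4.2 The Cost of an Arbitrary Response

**Theorem 4.2.** *Let $U\ge3$ and $\sqrt K\le D\le K$. There is a factored structure with $H=2$ and $L\le4U^2+6\log_2(D^2/K)$ on which every learner, for some model in $\mathcal M(U,1)$ and some attack with $D_K\le D$, has*
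$$\mathbb E[\mathrm{Reg}_K]\ge\frac{K^{2/(U+2)}D^{(U-2)/(U+2)}}{1536\,U^2}.$$

These instances have size logarithmic in $K$. Taking $D=K$ therefore rules out every bound $\mathrm{poly}(L)K^{c}$ with $c<U/(U+2)$.

### 4.3 Why Local Outcomes Must Be Observed

An additive team reward is not enough if only the total is observed.

**Proposition 4.3.** *Consider one stage, $n$ honest binary agents and one binary insider. Suppose the learner observes only a Bernoulli reward whose mean is an unknown sum of single-agent terms. If $K\le e^{n/32}/4$, then every learner has, on some instance,*
$$\mathbb E[\mathrm{Reg}^{\rm sec}_K]\ge2\,\mathbb E[D_K]+K/32.$$

## 5 Security Learning through Imitation

The learner never identifies the true model $M$. It only needs to reject models that promise more than the team can secure. If the attacker of a candidate $M'$ can imitate what happens in $M$, then $M'$ promises no more than the team receives. If it cannot, the data count against $M'$. Proofs are in Appendix C.

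### 5.1 Imitation Error

For $\alpha\ge0$, define
$$e^M_\alpha(M',x,\lambda)=\min\Big\{\big\|P^M_{x,\tilde\lambda}-P^{M'}_{x,\lambda'}\big\|_1:\ \tilde\lambda,\lambda'\in\Delta_U,\ \tilde\lambda\le(1+\alpha)\lambda\Big\}.$$
At $\alpha=0$, this measures how well $M'$ can reproduce the observed law. For $\alpha>0$, it may instead reproduce a slightly reweighted attack. The price of this freedom is a small multiple of the response gap.

**Lemma 5.1 (Robust simulation).** *Let $\gamma\in(0,1]$ and $\alpha=\gamma/(2H)$. Run $\pi\in\Pi$ in $M$ against any response. Then, for every $M'$,*
$$W_{M'}(\pi)-W_M(\pi)\le(1+\gamma)\big(\mathbb E[G]-W_M(\pi)\big)+2H\sum_{h=1}^H\mathbb E\big[e^M_\alpha(M',x_h,\lambda_h)\big].$$

The next lemma is the main step. It bounds the error of a candidate at a context and mixture that may depend on that candidate, in terms of the error of an independent candidate.

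**Lemma 5.2 (Decoupling).** *Fix $M\in\mathcal M(U,w)$ and $\alpha,\zeta\in(0,1]$. Let $(M',x,\lambda)$ have any finitely supported joint law with $M'\in\mathcal M(U,w)$. Let $M''$ be a copy of $M'$ that is independent of the triple. Then*
$$\mathbb E\big[e^M_\alpha(M',x,\lambda)\big]\le2\zeta+\Gamma\sqrt{\mathbb E\big[e^M_0(M'',x,\lambda)^2\big]},$$
*where $\Gamma=C_UL^{3d}\alpha^{-(U-2)/4}\log^{2U}\big(2L/(\alpha\zeta)\big)$.*

### 5.2 The Learner

Fix $\gamma\in(0,1]$. Let $\Theta$ be the finite set of models in $\mathcal M(U,w)$ whose table entries are multiples of $1/(LHK^2)$. Counting tables and coalitions gives
$$\log|\Theta|\le\mathcal E:=L\log(2LHK^2+2).$$
Let $\Pi_0=\{\pi_M:M\in\Theta\}$.

A *scenario* is a pair $(M,q)$, where $M\in\Theta$ and $q$ assigns a deterministic one-episode response to each $\pi\in\Pi_0$. There are finitely many scenarios. Write $\mathbb E^{M,q}_\pi$ for expectation over the resulting public trajectory $\tau$, and define
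$$\ell(M,q,\pi)=v_M+\gamma W_M(\pi)-(1+\gamma)\,\mathbb E^{M,q}_\pi[G].$$
This is one episode's contribution to $\mathrm{Reg}^{\rm sec}_K-(1+\gamma)D_K$. Put $R=16H^2\Gamma$, with $\Gamma$ evaluated at $\alpha=\gamma/(2H)$ and $\zeta=1/(4H^2K)$.

**Proposition 5.3 (Information ratio).** *Draw $(M,q)$ from any law on scenarios. Independently draw $M'$ with the same law as $M$, and play $\pi=\pi_{M'}$. Then*
$$\mathbb E[\ell(M,q,\pi)]\le K^{-1}+R\sqrt{I(M;\tau\mid\pi)},$$
*where $I$ denotes mutual information.*

Only information about $M$ appears, so the complexity of the attack strategy is never charged.

Let $\Lambda=\frac R2\sqrt{K/\mathcal E}$. For weights $\mu\in\Delta(\Theta)$, a policy law $p\in\Delta(\Pi_0)$ and an update rule $\phi(\cdot\mid\pi,\tau)\in\Delta(\Theta)$, all with full support, define
$$\Phi_\mu(p,\phi)=\max_{(M,q)}\ \sum_{\pi}p(\pi)\Big(\ell(M,q,\pi)-\Lambda\,\mathbb E^{M,q}_\pi\Big[\log\frac{\phi(M\mid\pi,\tau)}{\mu(M)}\Big]\Big).\tag{4}$$
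This is convex in the variables $(p,p\phi)$.

> **Algorithm 1.** Let $\mu_1$ be uniform on $\Theta$. For $k=1,\dots,K$:
> 1. Choose $(p_k,\phi_k)$ minimizing $\Phi_{\mu_k}$ to within $1/K$.
> 2. Draw $\pi_k\sim p_k$, deploy it, and observe $\tau_k$.
> 3. Set $\mu_{k+1}=\phi_k(\cdot\mid\pi_k,\tau_k)$.

Step 1 is a finite but very large convex program. An efficient general algorithm should not be expected, since planning in a known factored MDP without an attacker is already PSPACE-hard [22].

### 5.3 Regret Guarantees

**Theorem 5.4 (Main theorem).** *Let $\gamma\in(0,1]$, let $d$ be as in (3), and put*
$$\mathcal C=C_U\,H^{(U+6)/4}\,L^{3d+1}\log^{3U}(2LK/\gamma).$$
*For every model in $\mathcal M(U,w)$ and every attack, Algorithm 1 satisfies*
$$\mathbb E[\mathrm{Reg}^{\rm sec}_K]\le(1+\gamma)\,\mathbb E[D_K]+\mathcal C\,\gamma^{-(U-2)/4}\sqrt K .$$

Substituting values of $\gamma$, and using $\mathrm{Reg}_K=\mathrm{Reg}^{\rm sec}_K-D_K$ and $D_K\le HK$, gives the following.

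**Corollary 5.5.**

*(i) With $\gamma=1$, every attack gives $\mathbb E[\mathrm{Reg}^{\rm sec}_K]\le2\,\mathbb E[D_K]+\mathcal C\sqrt K$.*

*(ii) With $\gamma=K^{-2/(U+2)}$, every attack gives $\mathbb E[\mathrm{Reg}_K]\le(H+\mathcal C)K^{U/(U+2)}$.*

*(iii) Let $D\ge\sqrt K$ and $\gamma=(\sqrt K/D)^{4/(U+2)}$. If $\mathbb E[D_K]\le D$, then*
$$\mathbb E[\mathrm{Reg}_K]\le(1+\mathcal C)K^{2/(U+2)}D^{(U-2)/(U+2)}.$$

For $U\ge3$, Theorem 4.2 matches the exponents in (ii) and (iii). For $U=2$, both rates are $\sqrt K$, which Theorem 4.1 matches.

The power of $\gamma$ is also optimal. Let $U\ge3$, $c=1/(1536U^2)$ and $\gamma\le c/2$. For large $K$, apply Theorem 4.2 with $D=(c/(2\gamma))^{(U+2)/4}\sqrt K$. Its lower bound is then $2\gamma D$, so
$$\mathbb E[\mathrm{Reg}^{\rm sec}_K]-(1+\gamma)\mathbb E[D_K]\ \ge\ \gamma D\ =\ (c/2)^{(U+2)/4}\,\gamma^{-(U-2)/4}\sqrt K$$
on instances of size $\mathcal O(U^2+U\log(1/\gamma))$.

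### 5.4 Comparison with Earlier Guarantees

Table 1 lists guarantees under exact worst responses, where security regret and return regret coincide.

**Table 1.** Security regret when $D_K=0$, omitting logarithms and constants depending on $U$. In [5], $S$ and $A$ are counted over all stages. The last column is for fixed $U$, scope size and local alphabets.

| Work | Attacker | Bound | Growth in $n$ |
|---|---|---|---|
| Tian et al. [2] | blind | $H^2(SA)^{1/3}K^{2/3}$ | exponential |
| Appel and Kosoy [3] | insider | $H^2S^{3/2}\sqrt{AK}$ | exponential |
| Sun and Wang [1] | insider | $H^2S\sqrt{AK}$ | exponential |
| Liu et al. [5] | blind | $H^{3/2}S\sqrt{AK}$ | exponential |
| Theorem 5.4 | both | $H^{(U+6)/4}L^{3d+1}\sqrt K$ | polynomial |

The tabular bounds do not depend on $U$, and they remain preferable for small systems. Those of order $\sqrt K$ also have coefficient exactly one on $D_K$. By Theorem 4.2, no $\sqrt K$ bound that is polynomial in $L$ can keep this coefficient when $U\ge3$.

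## 6 Conclusion

A factored team can learn against a hidden coalition of bounded size from polynomially many episodes. The number of hidden overwrites controls both the degree of the polynomial and the optimal exponent of return regret.

Several questions remain open. For a blind attacker, the optimal degree lies between $\Omega(U)$ and $\mathcal O(U^2)$. We have not optimized the dependence on $H$ or the constant $C_U$, which our proof of Lemma 3.1 makes doubly exponential. It is also open whether the guarantee can be attained efficiently given a planning oracle.

## Appendix A. Proofs for Section 3

### A.1 Low-order marginals

Put $\mathfrak m_p(F)=\max_{|T|\le p}\max_{y_T}|F_T(y_T)|$, where $F_\emptyset$ is the total mass. The next lemma uses the induction of [10, 11].

**Lemma A.1.** *If $F=\sum_{i\le r}c_iQ_i$ is as in Lemma 3.1, then $\|F\|_1\le(3L)^{r-1}\mathfrak m_{r-1}(F)$.*

*Proof.* For $r=1$, both sides equal $|c_1|$. For $r\ge2$, the measures $F_{\le j}\otimes Q_{r,>j}$, $j=0,\dots,J$, run from $F_\emptyset Q_r$ to $F$. Summing the norms of consecutive differences gives
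$$\|F\|_1\le|F_\emptyset|+\sum_j\sum_{b\in\mathcal S_j}\|F^{j,b}\|_1,$$
where
$$F^{j,b}=F_{\le j}(\cdot,b)-Q_{r,j}(b)F_{<j}=\sum_{i<r}c_i\big(Q_{i,j}(b)-Q_{r,j}(b)\big)Q_{i,<j}.$$
The first expression shows that $\mathfrak m_{r-2}(F^{j,b})\le2\mathfrak m_{r-1}(F)$. The second shows that $F^{j,b}$ combines $r-1$ product distributions. By induction,
$$\|F\|_1\le\big(1+2L(3L)^{r-2}\big)\mathfrak m_{r-1}(F)\le(3L)^{r-1}\mathfrak m_{r-1}(F).\qquad\square$$

### A.2 Proof of Lemma 3.1

A *feature* of component $j$ is a vector $\varphi=\frac1{2r}(Q_{i,j}(b))_{i\le r}$ with $b\in\mathcal S_j$. Vectors are multiplied entrywise. A *monomial* is a formal product of features, and the empty product is $\mathbf 1$. A monomial is *$T$-admissible* if it has at most one factor from each component in $T$. Components outside $T$ may repeat. Define the seminorms
$$|c|_T=\sup_g|\langle c,g\rangle|,\qquad [c]_T=\max_{g\text{ inside }T}|\langle c,g\rangle|.$$
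Both range over $T$-admissible monomials, and the second uses only features of components in $T$. As $T$ grows, $|c|_T$ decreases and $[c]_T$ increases.

*Step 1: two properties.* If $\varphi$ is a feature of $j\notin T$, then the definitions give
$$|\varphi c|_T\le|c|_T,\qquad[\varphi c]_T\le[c]_{T\cup\{j\}}.\tag{5}$$

Also, the supremum defining $|c|_T$ is attained in degree less than $r$. Indeed, any $r$ features satisfy $\prod_{i=1}^r(\varphi_i-\varphi_i(i)\mathbf 1)=0$, because the $i$-th factor vanishes in coordinate $i$. Expanding this identity writes any monomial of degree at least $r$ as a combination of its proper divisors. The absolute coefficients sum to at most $(1+\frac1{2r})^r-1<1$, and divisors of admissible monomials are admissible. Induction on the degree proves the claim.

*Step 2: an invariant.* We maintain a set $T$, a subspace $E\subseteq\mathbb R^r$ and a number $A\ge1$ such that $|T|+\dim E\le r$ and
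$$\text{for every }c\text{ there is }c'\in E\text{ with }|c-c'|_T\le A[c]_T.\tag{6}$$
Start with $T=\emptyset$, $E=\mathbb R^r$ and $A=1$. Stop when $|\cdot|_T$ vanishes on $E$.

*Step 3: finding a pivot.* Suppose we have not stopped. We claim that some $e\in E$ and $j\in[J]$ satisfy
$$[e]_{T\cup\{j\}}>\frac{|e|_T}{8rA}.\tag{7}$$
Assume not. By Step 1, there is $e_0\in E$ with $|e_0|_T=1=\langle e_0,g\varphi_1\cdots\varphi_p\rangle$, where $p<r$, the admissible monomial $g$ is inside $T$, and the $\varphi_i$ belong to components outside $T$.

For $i=1,\dots,p$, let $e_i\in E$ be the approximant of $\varphi_ie_{i-1}$ given by (6). By (5) and the failure of (7),
$$|e_i-\varphi_ie_{i-1}|_T\le A[\varphi_ie_{i-1}]_T\le\frac{|e_{i-1}|_T}{8r}.$$
Hence $|e_i|_T\le(1+\frac1{8r})^i\le2$. The number $\langle e_i,g\varphi_{i+1}\cdots\varphi_p\rangle$ therefore changes by at most $1/(4r)$ at each step, so $[e_p]_T\ge3/4$. But the failure of (7) gives $[e_p]_T\le1/4$. This contradiction proves the claim.

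*Step 4: the update.* Put $T'=T\cup\{j\}$. After rescaling $e$ in (7), there is a $T'$-admissible monomial $g$ inside $T'$ with $\langle e,g\rangle=1$ and $|e|_T\le8rA$. Put $E'=E\cap g^\perp$, whose dimension is one less than that of $E$.

Given $c$ and its approximant $c'$, let $c''=c'-\langle c',g\rangle e\in E'$. Since $g$ is also $T$-admissible,
$$|\langle c',g\rangle|\le[c]_{T'}+|c-c'|_T\le(1+A)[c]_{T'}.$$
Therefore
$$|c-c''|_{T'}\le|c-c''|_T\le\big(A+8rA(1+A)\big)[c]_{T'}.$$
So the invariant holds for $(T',E',17rA^2)$.

*Step 5: conclusion.* The process stops after at most $r$ updates, with $A$ bounded in terms of $r$. At that point (6) gives $|c|_T\le A[c]_T\le A\|F_T\|_1$ for every $c$. Each marginal value of $F$ on $p$ components equals $(2r)^p\langle c,g\rangle$ for an admissible $g$. Hence $\mathfrak m_{r-1}(F)\le(2r)^{r-1}|c|_T$, and Lemma A.1 completes the proof. $\square$

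### A.3 Proof of Proposition 3.2

Put $r=2U$. A *row* is a triple $(h,j,z)$ with $z\in\mathcal Z_{h,j}$. It is *active* at stage $h$, state $s$ and planned action $a$ if $z=(s,a)_{h,j}$. There are at most $L$ rows.

Given a model and an overwrite, the active row for $j$ determines the law of $y_j$: substitute the overwrite into $z$ and read the table. For fixed $(h,s,a)$, the two models and their overwrites give $r$ product laws for the next state. Let $F^a$ be their combination with coefficients $c$. Then $\|c\|_x=\mathbb E_{a\sim\delta}\|F^a\|_1$.

*Insider, $U\le w$.* Let $\mathcal T(x)$ consist of the sets of at most $r$ active rows, and let $\mathcal T=\bigcup_x\mathcal T(x)$. For a tag $t$ with component set $T$, put $\|c\|_t=\|F^a_T\|_1$. This depends on the context only through $t$.

Marginalization gives (a). Lemma 3.1 gives (b) with $\kappa=C_UL^{2U-1}$. Since $|\mathcal T|\le(L+1)^{2U}$, the size bound follows.

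*Insider, $w<U$.* Use the same definitions with at most $2w+1$ rows. Let $T_0$ contain the components whose scopes meet either coalition, so $|T_0|\le2w$. If $T_0=[J]$, take $T=T_0$. Otherwise write
$$F^a=F_1\otimes Q+F_2\otimes Q'=(F_1+F_2)\otimes Q+F_2\otimes(Q'-Q),$$
where $F_1,F_2$ are signed measures on $T_0$, and $Q,Q'$ are the two models' product laws off $T_0$.

Choose $j\notin T_0$ maximizing $\|Q'_j-Q_j\|_1$, and put $T=T_0\cup\{j\}$. This choice does not depend on $c$. Marginalizing the display gives $\|F_1+F_2\|_1\le\|F^a_T\|_1$, and then $\|F_2\|_1\|Q'_j-Q_j\|_1\le2\|F^a_T\|_1$. Since $\|Q'-Q\|_1\le J\|Q'_j-Q_j\|_1$, property (b) holds with $\kappa=3L$. Finally, $\kappa\sqrt{|\mathcal T|}\le C_UL^{w+3/2}\le C_UL^{3w}$.

*Blind attacker.* A *pattern* $\omega$ consists of at most $r-1$ rows with a common stage and distinct components, together with an outcome for each row. There are at most $\Omega=(L+1)^{r-1}$ patterns. Let $g_\omega\in[0,1]^r$ list the probability of these outcomes under each pair of model and overwrite, when these rows are active. Let $p_\omega(x)$ be the probability under $\delta$ that all these rows are active. With $\kappa_0=(3L)^{r-1}$, marginalization and Lemma A.1 give
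$$\max_\omega p_\omega(x)|\langle c,g_\omega\rangle|\ \le\ \|c\|_x\ \le\ \kappa_0\sum_\omega p_\omega(x)|\langle c,g_\omega\rangle|.\tag{8}$$

Set $\hat p_\omega(x)=0$ if $p_\omega(x)<\xi/(\kappa_0\Omega)$. Otherwise round $p_\omega(x)$ down to a power of two. Let $\mathcal T(x)$ consist of the nonempty sets of at most $r$ pairs $(\omega,\hat p_\omega(x))$, and put
$$\|c\|_t=\max_{(\omega,\hat p)\in t}\hat p\,|\langle c,g_\omega\rangle|.$$
The left inequality in (8) gives (a).

For (b), choose from the vectors $\hat p_\omega(x)g_\omega$ a basis of their span with maximal volume, and let $t$ be the corresponding tag. By Cramer's rule, all these vectors have coordinates in $[-1,1]$ in this basis. Thus $\hat p_\omega(x)|\langle c,g_\omega\rangle|\le r\|c\|_t$ for every $\omega$. The patterns rounded to zero contribute at most $\xi\|c\|_1$ to the right side of (8). So (b) holds with $\kappa=2r\kappa_0\Omega$.

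There are at most $\big(C_UL^{r-1}\log(2L/\xi)\big)^r$ tags. The power of $L$ in $\kappa\sqrt{|\mathcal T|}$ is therefore $2U^2+3U-2\le3U^2$. $\square$

### A.4 Proof of Lemma 3.3

Group the exposed indices according to whether each coordinate is zero and, if not, which interval $[2^{-i},2^{-i+1})$ contains it. There are at most $C_U\log^U(4/\epsilon)$ groups.

Fix a group with at least two members. Delete its zero coordinates, and divide each remaining coordinate by the left endpoint of its interval. The resulting points $z_i$ have coordinates in $[1,2]$ and lie in an affine space of dimension at most $U-1$.

Any point within Euclidean distance $\beta$ of $z_i$ is coordinatewise at most $(1+\beta)z_i$. So $z_i$ is at distance more than $\beta$ from the convex hull of the others. Projection onto that hull gives a unit vector $n_i$, parallel to the affine space, with
$$\langle n_i,z_i-z_j\rangle\ge\beta\qquad(j\ne i).$$

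Following [18], take a sphere in the affine space of radius $\sqrt U+1$, centered at one of the points. The ray from $z_i$ in direction $n_i$ meets it at $z_i'=z_i+\rho_in_i$, with $\rho_i\ge1$. Expanding the square gives
$$\|z'_i-z'_j\|_2^2\ge2\rho_i\langle n_i,z_i-z_j\rangle+2\rho_j\langle n_j,z_j-z_i\rangle\ge4\beta.$$
The sphere has dimension at most $U-2$, so it contains at most $C_U\beta^{-(U-2)/2}$ points with this separation. Summing over the groups proves the lemma. $\square$

## Appendix B. Proofs for Section 4

In both theorems, the first stage copies the honest agents' binary actions into the state and pays nothing. The copied bits encode a choice $z$ from a finite set $Z$. In the second stage, the attacker sees $z$ in the state, the planned action has no effect, and the copied bits are reset. The two attacker types therefore coincide. We use the standard bandit change-of-measure argument.

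**Lemma B.1.** *Let $|Z|\ge2$, and fix a reference observation law for each $z\in Z$. In instance $z^\star$, suppose only the law for the choice $z^\star$ changes, with $\mathrm{KL}(\text{reference}\,\|\,\text{changed})\le|Z|/(8K)$. Then, in some instance, the expected number of episodes with $z\ne z^\star$ is at least $K/4$.*

*Proof.* Under the reference laws, some $z^\star$ is chosen at most $K/|Z|$ times in expectation. By the chain rule, the divergence between the reference transcript and that of instance $z^\star$ is at most $1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. So in instance $z^\star$, that choice is made at most $K/2+K/4$ times in expectation. $\square$

### B.1 Proof of Theorem 4.1

Write $N=2^b$. There are $d$ doors. For each door $j$, a group of $b$ honest agents chooses a code $z_j\in[N]$, so $Z=[N]^d$. Each overwrite uses a set of doors:

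- In the first variant, the overwrite $u\in[d]$ uses door $u$.
- In the second, the overwrite is $(u_1,\dots,u_{d-1})\in\{0,1\}^{d-1}$. With $u_0=0$ and $u_d=1$, it uses door $j$ when $u_{j-1}\ne u_j$.

In both variants, every overwrite uses some door, and each door can be used alone.

Put $\varepsilon=\frac17\sqrt{N^d/K}$. In instance $z^\star$, the second stage draws independent components
$$Y_j\sim\mathrm{Ber}\big(\tfrac12+\varepsilon\,\mathbf 1\{\text{door }j\text{ is used and }z_j=z^\star_j\}\big)$$
and pays $\frac1d\sum_jY_j$. The tables have at most $4d^2N+6db+2d\le6d^2N$ entries.

If $z\ne z^\star$, the attacker uses only a door with $z_j\ne z_j^\star$. All the $Y_j$ are then fair coins, which we take as the reference law. If $z=z^\star$, it uses only door 1. This is a worst response to every policy, so $D_K=0$. The choice $z^\star$ secures $\frac12+\varepsilon/d$, and every other choice secures $\frac12$.

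The divergence at $z^\star$ is at most $\varepsilon^2/(\frac14-\varepsilon^2)\le6\varepsilon^2\le N^d/(8K)$. Lemma B.1 gives regret at least $\varepsilon K/(4d)$, as claimed. $\square$

### B.2 Proof of Theorem 4.2

*Step 1: the common structure.* Put $p=U-2$ and $\rho=D/(12U^2K)$. Let $N=2^b$ be the least power of two that is at least $\max\{2,(D^2/K)^{1/(U+2)}\}$. Then $N\le2(D^2/K)^{1/(U+2)}$. The $pb$ honest agents choose
$$z\in Z=\{0,1/N,\dots,1-1/N\}^p.$$
The second stage draws one component $Y\in\{0,\dots,p+1\}$, whose scope is a single Byzantine agent with $U$ actions. Thus $L\le6pb+2U^2\le4U^2+6\log_2(D^2/K)$.

Parametrize the law of $Y$ by $(\omega,t)\in\mathbb R^p\times\mathbb R$, through
$$\Pr(Y=i)=\tfrac1U+\rho\omega_i\quad(1\le i\le p),\qquad\Pr(Y=p+1)=\tfrac1U+\rho t,$$
with the remaining mass on $0$. The reward is
$$\frac12+\frac18\Big[\rho\|z\|_2^2-2\sum_{i=1}^pz_i\big(\mathbf 1\{Y=i\}-\tfrac1U\big)+\mathbf 1\{Y=p+1\}-\tfrac1U\Big]\in[0,1].$$
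Its mean is $\frac12+\frac\rho8\psi_z(\omega,t)$, where $\psi_z(\omega,t)=\|z\|_2^2-2\langle z,\omega\rangle+t$.

*Step 2: the instances.* For $z^\star\in Z$, let
$$\Sigma=\Big\{(\omega,t):\ \omega\ge0,\quad\psi_{z^\star}(\omega,t)\ge N^{-2},\quad\sum_i\omega_i+\psi_{z^\star}(\omega,t)\le2p\Big\}.$$
In the affine coordinates $(\omega,\psi_{z^\star})$, this is a simplex with $p+2=U$ vertices. Assign one vertex to each overwrite. By randomizing, the attacker can produce exactly the laws in $\Sigma$.

On $\Sigma$ we have $\sum_i\omega_i\le2p$ and $-p\le t\le4p$. Since $\rho\le1/(12U^2)$, every outcome has probability at least $1/(2U)$. The choice $z^\star$ secures $\frac12+\varepsilon$, where $\varepsilon=\rho/(8N^2)$.

*Step 3: the attack.* Against $z\ne z^\star$, the attacker produces $(z,\|z\|_2^2)$. This point lies in $\Sigma$, because $\psi_{z^\star}$ there equals $\|z-z^\star\|_2^2\in[N^{-2},p]$. The law does not depend on $z^\star$, and the mean reward is $\frac12$. These are the reference laws.

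Against $z^\star$, the attacker produces $(z^\star,\|z^\star\|_2^2+N^{-2})\in\Sigma$, with mean reward $\frac12+\varepsilon$.

Up to an additive constant, $\psi_z$ equals $\psi_{z^\star}+2\langle z^\star-z,\omega\rangle$, which lies in $[-4p,4p]$ on $\Sigma$. So for each $z$, the mean reward varies by at most $\rho p$ over all responses. Hence $D_K\le\rho pK\le D$.

*Step 4: the regret.* At $z^\star$, the changed law differs from the reference law by $\rho N^{-2}$ in two outcomes. Bounding KL by $\chi^2$ gives divergence at most $4U\rho^2N^{-4}$. This is at most $N^p/(8K)$, because
$$32U\rho^2K\le D^2/K\le N^{p+4}.$$
By Lemma B.1, in some instance,
$$\mathbb E[\mathrm{Reg}_K]\ge\frac{\varepsilon K}4=\frac{D}{384U^2N^2}\ge\frac{K^{2/(U+2)}D^{(U-2)/(U+2)}}{1536U^2}.\qquad\square$$

### B.3 Proof of Proposition 4.3

The attacker creates a plateau, as in lower bounds for ReLU bandits [21]. Draw $\sigma$ uniformly from $\{\pm1\}^n$. For $a\in\{\pm1\}^n$, put $y(a)=\langle a,\sigma\rangle/(4n)$. The mean reward is $\frac12+y(a)+g(u)$, with $g(0)=-\frac1{16}$ and $g(1)=\frac14$. Action $a$ secures $\frac7{16}+y(a)$, so the optimal security value is $\frac{11}{16}$.

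Call $a$ *flat* if $|y(a)|\le\frac1{16}$. Against a flat action, the attacker randomizes to make the mean exactly $\frac12$. Otherwise it plays $u=0$. Given the planned action, an episode contributes $\frac18+y(a)\ge\frac1{16}$ to the expectation of $\mathrm{Reg}^{\rm sec}_K-2D_K$ if $a$ is flat. It contributes a nonnegative amount otherwise.

Until the first action that is not flat, the run can be coupled with one whose rewards are fair coins independent of $\sigma$. By Hoeffding's inequality, all $K$ actions are flat with probability at least $1-2Ke^{-n/32}\ge\frac12$. The claim therefore holds on average over $\sigma$, and so for some $\sigma$. $\square$

## Appendix C. Proofs for Section 5

### C.1 Proof of Lemma 5.1

Let $V$ and $V'$ solve (1) for $\pi$ in $M$ and $M'$. Put $\Delta_h=\max\{V'_h-V_h,0\}$ and
$$g_h(u)=P^M_{x_h,u}[r_h+V_{h+1}]-V_h(s_h)\ge0.$$
By (2) and telescoping,
$$\mathbb E\sum_h\langle\lambda_h,g_h\rangle=\mathbb E[G]-W_M(\pi).\tag{9}$$

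At a history $\eta_h$, write $e_h=e^M_\alpha(M',x_h,\lambda_h)$, and let $(\tilde\lambda,\lambda')$ attain it. Since $0\le r_h+V'_{h+1}\le H$,
$$\begin{aligned}V'_h(s_h)&\le P^{M'}_{x_h,\lambda'}[r_h+V'_{h+1}]\\&\le P^M_{x_h,\tilde\lambda}[r_h+V'_{h+1}]+He_h\\&\le V_h(s_h)+\langle\tilde\lambda,g_h\rangle+P^M_{x_h,\tilde\lambda}[\Delta_{h+1}]+He_h.\end{aligned}$$
Both $g_h$ and $\Delta_{h+1}$ are nonnegative, and $\tilde\lambda\le(1+\alpha)\lambda_h$. Hence
$$\Delta_h(s_h)\le(1+\alpha)\Big(\langle\lambda_h,g_h\rangle+\mathbb E[\Delta_{h+1}(s_{h+1})\mid\eta_h]\Big)+He_h.$$
Iterating gives
$$\Delta_1(s_1)\le(1+\alpha)^H\,\mathbb E\sum_h\big(\langle\lambda_h,g_h\rangle+He_h\big).$$
Now use (9) and $(1+\alpha)^H\le e^{\gamma/2}\le1+\gamma\le2$. $\square$

### C.2 Proof of Lemma 5.2

Drop the superscript $M$ from $e^M_\alpha$, and put $\sigma^2=\mathbb E[e_0(M'',x,\lambda)^2]$. Apply Proposition 3.2 with $\xi=\zeta/4$. Set
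$$\beta=\alpha/4,\qquad\epsilon=\min\Big\{\frac\beta{2U},\frac\zeta{4\kappa U}\Big\}.$$
Obtain $\lambda^\circ$ from $\lambda$ by setting entries below $\epsilon$ to zero and renormalizing. Its nonzero entries are at least $\epsilon$, and
$$\lambda^\circ\le(1+\beta)\lambda,\qquad\|\lambda^\circ-\lambda\|_1\le2U\epsilon.$$

*Step 1: few samples are novel.* Draw independent copies $(M_i,x_i,\lambda_i)$ of the triple, for $i=0,\dots,N$. Call $i$ *novel* if, for some $t\in\mathcal T(x_i)$, it is $\beta$-exposed in the family $(\lambda_j^\circ:t\in\mathcal T(x_j))$. By Lemma 3.3, the number of novel indices is always at most
$$\mathfrak s=C_U|\mathcal T|\,\beta^{-(U-2)/2}\log^U(4/\epsilon).$$
The definition is symmetric in the indices. So index $0$ is novel with probability at most $\mathfrak s/(N+1)$.

*Step 2: other samples control one that is not novel.* Suppose $0$ is not novel. Use the seminorms of the pair $(M,M_0)$, and take $t\in\mathcal T(x_0)$ as in property (b). There are convex weights $b_j$, supported on indices $j\ge1$ with $t\in\mathcal T(x_j)$, such that
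$$\tilde\lambda:=\sum_jb_j\lambda_j^\circ\le(1+\beta)\lambda_0^\circ\le(1+\alpha)\lambda_0.$$
Let $\lambda'_j$ attain $e_0(M_0,x_j,\lambda_j)$, and put $\lambda'=\sum_jb_j\lambda'_j$. Convexity and property (a) give
$$\|(\tilde\lambda,-\lambda')\|_t\le\sum_jb_j\|(\lambda_j^\circ,-\lambda'_j)\|_{x_j}\le\max_{j\ge1}e_0(M_0,x_j,\lambda_j)+2U\epsilon.$$
Since $2\kappa U\epsilon+2\xi\le\zeta$, property (b) now gives
$$e_\alpha(M_0,x_0,\lambda_0)\le\zeta+\kappa\max_{j\ge1}e_0(M_0,x_j,\lambda_j).$$

*Step 3: a tail bound.* For $j\ge1$, the model $M_0$ is independent of $(x_j,\lambda_j)$, so $\mathbb E[e_0(M_0,x_j,\lambda_j)^2]=\sigma^2$. By Markov's inequality and a union bound, for every $z>0$ and $N\ge0$,
$$\Pr\big(e_\alpha(M',x,\lambda)>\zeta+z\big)\le\frac{\mathfrak s}{N+1}+\frac{N\kappa^2\sigma^2}{z^2}.$$
Choose $N=\lfloor z\sqrt{\mathfrak s}/(\kappa\sigma)\rfloor$, or let $N\to\infty$ if $\sigma=0$. The probability is then at most $2\kappa\sigma\sqrt{\mathfrak s}/z$. Since $e_\alpha\le2$, integrating over $z\in[\zeta,2]$ gives
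$$\mathbb E[e_\alpha(M',x,\lambda)]\le2\zeta+2\kappa\sqrt{\mathfrak s}\,\log(2/\zeta)\,\sigma.$$

Finally, substitute the bound on $\kappa\sqrt{|\mathcal T|}$ from Proposition 3.2, and use $\log(4/\epsilon)\le C_U\log(2L/(\alpha\zeta))$. The total power of the logarithm is $U+U/2+1\le2U$. $\square$

### C.3 Proof of Proposition 5.3

Let $\mathbb P^M_\pi$ be the law of $\tau$ given $M$ and $\pi$. It is the trajectory law in $M$ under a randomized response, so (2) and Lemma 5.1 apply to it. Let $\bar{\mathbb P}_\pi$ be its average over $M$. Since $\pi$ is independent of $M$,
$$I:=I(M;\tau\mid\pi)=\mathbb E\,\mathrm{KL}(\mathbb P^M_\pi\,\|\,\bar{\mathbb P}_\pi).$$

We have $\mathbb E[v_M]=\mathbb E[v_{M'}]=\mathbb E[W_{M'}(\pi)]$. Lemma 5.1 therefore gives
$$\mathbb E[\ell(M,q,\pi)]\le2H\sum_h\mathbb E\big[e^M_\alpha(M',x_h,\lambda_h)\big].$$
Let $M''$ be a further independent copy of $M$. Apply Lemma 5.2 conditionally on $M$, and then Jensen's inequality. This gives
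$$\mathbb E[\ell(M,q,\pi)]\le4H^2\zeta+2H\Gamma\sum_h\sqrt{\mathbb E\big[e^M_0(M'',x_h,\lambda_h)^2\big]}.\tag{10}$$

It remains to bound the last expectation by $64I$. Write $\mathsf H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. Recall that $\|P-Q\|_1\le2\mathsf H(P,Q)$ and $\mathsf H^2\le\mathrm{KL}$. For two laws of a pair $(X,Y)$ we also have the standard inequality (compare [17])
$$\mathbb E_{X\sim P}\,\mathsf H^2(P_{Y|X},Q_{Y|X})\le4\mathsf H^2(P,Q).\tag{11}$$
Indeed, the square root of the left side is $\mathsf H(P,P_XQ_{Y|X})\le\mathsf H(P,Q)+\mathsf H(Q_X,P_X)\le2\mathsf H(P,Q)$.

By (2), the next-step law given $\eta_h$ is $P^M_{x_h,\lambda_h}$ under $\mathbb P^M_\pi$. Under $\mathbb P^{M''}_\pi$, it is $P^{M''}_{x_h,\lambda''}$ for some $\lambda''\in\Delta_U$, chosen arbitrarily on null histories. So $e_0^M(M'',x_h,\lambda_h)$ is at most the $\ell_1$ distance between these two conditional laws. By (11) and data processing,
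$$\mathbb E\big[e^M_0(M'',x_h,\lambda_h)^2\big]\le16\,\mathbb E\,\mathsf H^2(\mathbb P^M_\pi,\mathbb P^{M''}_\pi)\le64\,\mathbb E\,\mathsf H^2(\mathbb P^M_\pi,\bar{\mathbb P}_\pi)\le64I.$$
Substituting into (10), with $\zeta=1/(4H^2K)$ and $R=16H^2\Gamma$, proves the proposition. $\square$

### C.4 Proof of Theorem 5.4

*Step 1: the value of the program.* Use the positive variables $p(\pi)$ and $z(M,\pi,\tau)=p(\pi)\phi(M\mid\pi,\tau)$. Their domain is convex, and $-p\log(z/p)$ is jointly convex. So (4) is a maximum of finitely many real-valued convex functions. By the minimax theorem for such a family, its infimum equals the supremum, over laws $\nu$ on scenarios, of the infimum of their $\nu$-average.

Fix $\nu$, with marginal $\bar\nu$ on $\Theta$. Let $p$ be the law of $\pi_{M'}$ for $M'\sim\bar\nu$, and let $\phi$ be the posterior of $M$ given $(\pi,\tau)$. If these lack full support, mix them with uniform laws and let the mixing weight tend to zero. The $\nu$-average then tends to
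$$\mathbb E[\ell]-\Lambda I-\Lambda\,\mathrm{KL}(\bar\nu\,\|\,\mu).$$
By Proposition 5.3, this is at most $K^{-1}+R\sqrt I-\Lambda I\le K^{-1}+R^2/(4\Lambda)$. Therefore, in every episode,
$$\Phi_{\mu_k}(p_k,\phi_k)\le\frac2K+\frac{R^2}{4\Lambda}.\tag{12}$$

*Step 2: a true model on the grid.* Suppose $M\in\Theta$, and let $G_k$ be the reward collected in episode $k$. Condition on the earlier episodes and on the attacker's private randomness. The attack in episode $k$ is then a single map $q$, and $\pi_k$ has law $p_k$. So (12) gives
$$\mathbb E\big[v_M+\gamma W_M(\pi_k)-(1+\gamma)G_k\big]\le\frac2K+\frac{R^2}{4\Lambda}+\Lambda\,\mathbb E\Big[\log\frac{\mu_{k+1}(M)}{\mu_k(M)}\Big].$$
Summed over $k$, the logarithms telescope to at most $\log|\Theta|\le\mathcal E$. Hence
$$\mathbb E\big[\mathrm{Reg}^{\rm sec}_K-(1+\gamma)D_K\big]\le2+\frac{KR^2}{4\Lambda}+\Lambda\mathcal E=2+R\sqrt{K\mathcal E}.\tag{13}$$

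*Step 3: an arbitrary true model.* Round each table row of $M$ to a probability vector on the grid, changing each entry by at most $1/(LHK^2)$. This gives $\hat M\in\Theta$ with the same coalition.

Under any common policy and response, one episode in $M$ and one in $\hat M$ can be coupled to agree except with probability $1/(HK^2)$. So their security values differ by at most $K^{-2}$, both for each policy and at the optimum.

Now run the algorithm against the same attack strategy in both models. The two runs can be coupled to agree except with probability $1/(HK)$. The sum $\sum_k\big(v_M+\gamma W_M(\pi_k)-(1+\gamma)G_k\big)$ lies in $[-2HK,2HK]$. Its expectation therefore differs from that of the corresponding sum for $\hat M$ by at most $4+2/K\le6$. So (13) holds for $M$ with the constant $2$ replaced by $8$.

*Step 4: substitution.* Recall that $R=16H^2\Gamma$, $\alpha=\gamma/(2H)$ and $H\le L$. Hence
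$$8+R\sqrt{K\mathcal E}\le C_U\,H^2\,(H/\gamma)^{(U-2)/4}\,L^{3d+1}\log^{3U}(2LK/\gamma)\,\sqrt K=\mathcal C\,\gamma^{-(U-2)/4}\sqrt K.\qquad\square$$
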